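# A SHORT PROOF OF DOMINANCE OVER THE MINIMUM RISK EQUIVARIANT ESTIMATOR OF A LOWER-BOUNDED LOCATION PARAMETER

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a location parameter $\theta\ge a$, Marchand and Strawderman obtained a class of estimators that dominate the minimum risk equivariant (MRE) estimator. The class contains the Bayes estimator $\delta_U$ for the uniform prior on $(a,\infty)$. They assume a strictly bowl-shaped loss, together with a strict monotone likelihood ratio or a convexity condition. We prove their theorem, under their assumptions, by comparing an estimator with its own translate, which makes the integrated risk telescope. For $\delta_U$ the argument uses no derivatives, likelihood ratios or convexity. For any density and any continuous bowl-shaped loss admitting an MRE estimator of finite risk, it shows that $\delta_U$, if it exists and is unique, is minimax, and that it dominates the MRE estimator unless it is itself equivariant.

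*Key words and phrases:* Bowl-shaped loss, dominance, generalized Bayes estimator, location family, minimaxity, restricted parameter space.

## 1. Introduction

Let $X$ have density $f(x-\theta)$ with $f$ known, and suppose that $\theta$ is to be estimated under a bowl-shaped loss $\rho(d-\theta)$. The minimum risk equivariant (MRE) estimator $\delta_0(X)=X+c_0$ has constant risk $R_0$, which we assume finite. When it is known that $\theta\ge a$, one looks for improvements $\delta_h(X)=\delta_0(X)+h(X)$. The natural candidate is the generalized Bayes estimator $\delta_U=\delta_0+h_U$ for the uniform prior on $(a,\infty)$.

Katz (1961) proved that $\delta_U$ is minimax and dominates $\delta_0$ for a normal mean under squared error. Farrell (1964) extended this to general $f$ and strictly convex $\rho$. Marchand and Strawderman (2005), referred to below as MS, treated strictly bowl-shaped losses and families with a strict monotone likelihood ratio. Their main result (Theorem 3.1 and Corollary 3.1(a) there) is that $\delta_U$ dominates $\delta_0$, and that so does $\delta_h$ whenever $h\not\equiv0$ is absolutely continuous, nonincreasing, tends to $0$ at $+\infty$, and satisfies either

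$$\text{(i)}\quad E_0[\rho'(\delta_0(X)+h(t))\mid X\le t-a]\le0\ \text{ for all }t,\qquad\text{or}\qquad\text{(ii)}\quad h\le h_U.$$

They gave two variants for convex losses, and showed that $R_0$ remains the minimax risk under the constraint. Kubokawa (2004) obtained related results, and Marchand and Strawderman (2012) placed the minimax statement in a general invariant setting.

The proofs of this dominance theorem that we know rest on Kubokawa's (1994) integral expression of risk difference (IERD), which integrates $h'$ out to infinity. To apply it to $\delta_U$, one needs $h_U$ to be absolutely continuous and monotone, with limit zero. In MS, the monotonicity and the limit come from a chain of arguments by contradiction that use the likelihood ratio repeatedly.

We compare $h(x)$ with $h(x+\varepsilon)$ instead. One inequality between posterior losses bounds the average risk over $[\theta,\theta+\varepsilon]$ by a telescoping integral, and hence by $R_0$ (Theorem 3.1). The same inequality shows that $h_U$ is monotone, and neither its smoothness nor its limit is needed. This gives a result for $\delta_U$ free of likelihood ratio and convexity assumptions (Corollary 3.1), which we have not found in the literature. Those assumptions are needed only in Lemma 2.2, which interprets (i) and (ii). The theorem of MS and its two variants then follow together (Theorem 3.2).

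Several ingredients have precedents. The sign change of a difference of two losses is classical (see Karlin and Rubin (1956)). Jafari Jozani *et al.* (2012, Lemma 5(b)) used it to prove monotonicity of a Bayes adjustment under $L^p$ loss. Lemmas 2.1 and 2.2 are close relatives of the lemmas with the same numbers in MS. The comparison of neighbouring truncation points goes back to Brewster and Zidek (1974), and the term that we discard in (3.3) is a finite-difference analogue of the IERD. The telescoping is a continuous form of the "be the leader" inequality of online learning (see Kalai and Vempala (2005)).

Section 2 fixes the notation and proves the two lemmas. Section 3 proves the dominance theorem and then examines when the risks are equal. Section 4 treats minimaxity, and Section 5 gives a by-product for a bounded interval.

## 2. Notation and preliminaries

Throughout, $\rho$ is continuous, nonincreasing on $(-\infty,0]$ and nondecreasing on $[0,\infty)$, with $\rho(0)=0$. We assume that an MRE estimator with finite risk $R_0$ exists. Replacing $X$ by $X+c_0-a$ and $\theta$ by $\theta-a$, we take $a=0$ and $\delta_0(X)=X$. Put

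$$G(x,v)=\int_{-\infty}^{x}\rho(z+v)f(z)\,dz,\qquad -\infty<x\le\infty,$$

so that $R_0=G(\infty,0)=\min_vG(\infty,v)$.

For $\theta\ge0$, the observation falls almost surely in the open interval $I=\{x\in\mathbb R:\int_{-\infty}^xf>0\}$. Conditions on $h$ refer to $I$, and we set $h=0$ elsewhere. For $x\in I$, the posterior loss of the estimate $x+v$ under the uniform prior on $(0,\infty)$ is proportional to $G(x,v)$. Thus $h_U(x)$ minimizes $G(x,\cdot)$. As in MS, statements involving $\delta_U$ presuppose that it exists.

For any measurable $h$ and $\alpha<\beta$, Tonelli's theorem and the substitution $z=x-\eta$ give

$$\int_\alpha^\beta R(\eta,\delta_h)\,d\eta=\int_{-\infty}^{\infty}\int_{x-\beta}^{x-\alpha}\rho(z+h(x))f(z)\,dz\,dx.\tag{2.1}$$

The first lemma says that if the larger of two estimates is preferred, it is still preferred after the lower end of the prior is raised.

**LEMMA 2.1.** *Let $u\le v$, $s\le t\le\infty$ and $G(t,v)<\infty$. If $G(t,v)\le G(t,u)$, then $G(s,v)\le G(s,u)$.*

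**PROOF.** The function $D(z)=\rho(z+v)-\rho(z+u)$ is nonpositive for $z\le-v$, nondecreasing on $[-v,-u]$, and nonnegative for $z\ge-u$. Hence either $D\le0$ on $(-\infty,s]$, or $D\ge0$ on $(s,\infty)$. In the first case the conclusion is immediate. In the second, deleting $(s,t)$ from the range of integration removes at least as much from $G(t,v)$ as from $G(t,u)$. ∎

Lemma 2.1 is all that Theorem 3.1 and Corollary 3.1 require. We now describe the narrower setting of MS. There $\rho$ is absolutely continuous, with $\rho'<0$ on $(-\infty,0)$, $\rho'>0$ on $(0,\infty)$, and $E_\theta|\rho'(X)|<\infty$ for all real $\theta$. These requirements are understood to be part of each of their three sets of assumptions:

(A) $f>0$, and $f(y-v)/f(y-u)$ is strictly increasing in $y$ whenever $u<v$;

(B) $\rho$ is strictly convex;

(C) $\rho$ is convex and $f>0$.

In each case $\partial G/\partial v$ is the continuous function

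$$K(x,v)=\int_{-\infty}^{x}\rho'(z+v)f(z)\,dz=\int_{-\infty}^{x+v}\rho'(y)f(y-v)\,dy.$$

This is the differentiation under the integral sign also used in MS. Dominated convergence applies to the first integral under (B) and (C), because $\rho'$ is monotone. It applies to the second under (A), because $f$ is then log-concave, hence continuous and unimodal. Condition (i) now reads $K(x,h(x))\le0$.

**LEMMA 2.2.** *Assume* (A), (B) *or* (C). *If $x\in I$ and $K(x,v)\le0$, then $K(x,u)<0$ for all $u<v$. In particular, $G(x,\cdot)$ is strictly decreasing on $(-\infty,v]$.*

**PROOF.** If $x+u\le0$, the sign of $\rho'$ gives $K(x,u)<0$. So let $x+u>0$.

Under (A), the ratio $r(y)=f(y-u)/f(y-v)$ is strictly decreasing, so $\rho'(y)r(y)<\rho'(y)r(0)$ for $y\ne0$. Therefore

$$K(x,u)<r(0)\int_{-\infty}^{x+u}\rho'(y)f(y-v)\,dy\le r(0)K(x,v)\le0.$$

Under (B) or (C), we have $\rho'(z+u)\le\rho'(z+v)$. The inequality is strict everywhere under (B), and on $(-v,-u)\subset(-\infty,x)$ under (C). Thus $K(x,u)<K(x,v)\le 0$. ∎

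## 3. Dominance results for the parameter space $\Theta=[0,\infty)$

**THEOREM 3.1.** *Let $h$ be nonnegative and nonincreasing on $I$, and suppose that*

$$G(x,h(x))<G(x,u)\qquad\text{whenever }x\in I\text{ and }0\le u<h(x).\tag{3.1}$$

*Then $R(\theta,\delta_h)\le R_0$ for all $\theta\ge0$. If $h$ is not constant on $I$, then $\delta_h$ dominates $\delta_0$.*

**PROOF.** Fix $\theta\ge0$ and $\varepsilon>0$, and put $W(x)=G(x-\theta,h(x))$. By (3.1),

$$0\le W(x)\le G(x,h(x))\le G(x,0)\le R_0.$$

Also by (3.1), $G(x,h(x))\le G(x,h(x+\varepsilon))$. Lemma 2.1 carries this from $x$ to $x-\theta$:

$$\Gamma(x):=G(x-\theta,h(x+\varepsilon))-W(x)\ge0.\tag{3.2}$$

(For $x\notin I$ both terms vanish.) Now use (2.1), with $x+\varepsilon$ in place of $x$:

$$\int_\theta^{\theta+\varepsilon}R(\eta,\delta_h)\,d\eta=\int_{-\infty}^\infty\{W(x+\varepsilon)-W(x)-\Gamma(x)\}\,dx\le\varepsilon R_0-\int_{-\infty}^\infty\Gamma(x)\,dx.\tag{3.3}$$

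The inequality holds because, for every $N$,

$$\int_{-N}^N\{W(x+\varepsilon)-W(x)\}\,dx=\int_N^{N+\varepsilon}W-\int_{-N}^{-N+\varepsilon}W\le\varepsilon R_0.$$

Since $h$ has at most countably many discontinuities, Fatou's lemma shows that $R(\eta,\delta_h)=\int\rho(z+h(z+\eta))f(z)\,dz$ is lower semicontinuous in $\eta$. Dividing (3.3) by $\varepsilon$ and letting $\varepsilon\downarrow0$ therefore gives $R(\theta,\delta_h)\le R_0$.

If $h$ is not constant, choose $x_0<x_1<x_2$ in $I$ with $h(x_1)>h(x_2)$, and take $\theta=0$ and $\varepsilon=x_2-x_0$. On $[x_0,x_1]$ we have $h(x+\varepsilon)<h(x)$, so $\Gamma>0$ there by (3.1). By (3.3), the risk is less than $R_0$ somewhere in $[0,\varepsilon]$. ∎

**COROLLARY 3.1.** *Suppose that $G(x,\cdot)$ has a unique minimizer $h_U(x)$ for each $x\in I$. Then $h_U$ is nonnegative and nonincreasing, and $R(\theta,\delta_U)\le R_0$ for all $\theta\ge0$. Unless $h_U$ is constant, $\delta_U$ dominates $\delta_0$.*

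**PROOF.** Put $h_U(\infty)=0$, which minimizes $G(\infty,\cdot)$. Let $s\in I$ and $s<t\le\infty$. If $h_U(s)<h_U(t)$, Lemma 2.1 would make $h_U(t)$ a second minimizer of $G(s,\cdot)$. So $h_U$ is nonincreasing and nonnegative. It satisfies (3.1) by definition, and Theorem 3.1 applies. ∎

The next statement is the theorem of MS, with absolute continuity of $h$ no longer required.

**THEOREM 3.2.** *Assume* (A), (B) *or* (C). *Let $h$ be nonnegative, nonincreasing and not constant on $I$. Then $\delta_h$ dominates $\delta_0$ on $[0,\infty)$ if either*

(i) *$K(x,h(x))\le0$ for all $x\in I$, or*

(ii) *$h\le h_U$.*

*Moreover, $h_U$ is unique and satisfies these hypotheses, so $\delta_U$ dominates $\delta_0$.*

**PROOF.** By Lemma 2.2, (i) implies (3.1), and Theorem 3.1 gives dominance. Any minimizer $h_U(x)$ satisfies $K(x,h_U(x))=0$. By the same lemma it is unique, and (ii) implies (i).

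By Corollary 3.1, $h_U$ is nonnegative and nonincreasing. If it were a constant $k$, then $K(\cdot,k)\equiv0$. This would force $\rho'(z+k)f(z)=0$ almost everywhere, which is impossible. ∎

This completes the proof of the dominance theorem. The following complement, which is not used elsewhere, corresponds to Corollary 3.1(b) of MS.

**PROPOSITION 3.1.** (a) *Under* (A) *or* (C), *each dominating estimator of Theorem 3.2 has $R(\theta,\delta_h)<R_0$ for every $\theta>0$.*

(b) *Under* (A), (B) *or* (C), *if $h=\min(h_U,M)$ with $0<M\le\infty$, then $R(0,\delta_h)=R_0$.*

**PROOF.** (a) Choose continuity points $\alpha,\beta$ of $h$ with $\alpha<\beta<\alpha+\theta$ and $h(\alpha)>h(\beta)$. For $v\le h(\alpha)$, condition (i) and Lemma 2.2 give $K(\alpha,v)\le0$. Since $f>0$, the function $K(\cdot,v)$ first decreases strictly from $0$ and then increases strictly. It is therefore negative to the left of $\alpha$.

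By continuity, $K\le-\kappa<0$ on $[\alpha-\theta,\beta-\theta]\times[0,h(\alpha)]$. Hence

$$\int\Gamma\ge\kappa\int_\alpha^\beta\{h(x)-h(x+\varepsilon)\}\,dx=\varepsilon\kappa\{h(\alpha)-h(\beta)\}+o(\varepsilon).$$

Dividing (3.3) by $\varepsilon$ and letting $\varepsilon\downarrow0$ gives $R(\theta,\delta_h)\le R_0-\kappa\{h(\alpha)-h(\beta)\}$.

(b) By Lemma 2.2, $h(x)$ minimizes $G(x,v)$ over $v\le M$. So $V(x)=G(x,h(x))$ satisfies $V(x)\le G(x,0)$ and, for $s<t$ in $I$,

$$\int_s^t\rho(z+h(t))f(z)\,dz\le V(t)-V(s)\le\int_s^t\rho(z+h(s))f(z)\,dz.$$

Thus $V$ tends to $0$ at the left end of $I$ and is locally absolutely continuous, with $V'(x)=\rho(x+h(x))f(x)$ almost everywhere. It follows that $R(0,\delta_h)=\lim_{x\to\infty}V(x)\le R_0$. By Fatou's lemma, this limit is at least $G(\infty,\inf_I h)\ge R_0$. ∎

*Remark* 3.1. Corollary 3.1(b) of MS states that the risks are equal only when $\theta=a$ and $\delta_h=\delta_U$. Part (b) with finite $M$ shows that the second requirement is too strong, already for a normal mean under squared error. Also, part (a) can fail under (B). For squared error and $f$ uniform on $[-1,1]$, we have $\delta_U(x)=x$ for $x\ge1$, so the risks agree for $\theta\ge2$. Neither point affects their dominance theorem.

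## 4. Minimaxity of the dominating estimators

Identity (2.1) also yields Theorem 4.1 of MS, with no truncation of the loss and no appeal to least favourable sequences. The method is that of Girshick and Savage (1951), which Kubokawa (2004) adapted to restricted parameters. Only the standing assumptions in the first paragraph of Section 2 are used.

**THEOREM 4.1.** *Every estimator $\delta$ satisfies $\sup_{\theta\ge0}R(\theta,\delta)\ge R_0$. Consequently $\delta_0$ and the estimators of Theorem 3.1, Corollary 3.1 and Theorem 3.2 are minimax on $[0,\infty)$.*

**PROOF.** Write $\delta=\delta_h$, let $S$ be its maximum risk, and put

$$m_n=\inf_v\int_{-n}^n\rho(z+v)f(z)\,dz.$$

In (2.1) take $\alpha=0$ and $\beta=T>2n$. For $n\le x\le T-n$, the inner integral is at least $m_n$. (For a randomized estimator this remains true after averaging over the randomization.) Hence $TS\ge(T-2n)m_n$, and letting $T\to\infty$ gives $S\ge m_n$.

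Choose $v_n$ attaining $m_n$ to within $1/n$, and a subsequence converging to some $v\in[-\infty,\infty]$. By Fatou's lemma, $S\ge\int\rho(z+v)f(z)\,dz$, where $\rho(\pm\infty)$ denotes the limit of $\rho$. For finite $v$, this integral is at least $R_0$.

For infinite $v$ it equals $\rho(v)$, which we may suppose finite. When $w$ has the sign of $v$, we have $\rho(z+w)\le\rho(z)+\rho(v)$. Dominated convergence then gives $\rho(v)=\lim_{w\to v}G(\infty,w)\ge R_0$. ∎

## 5. The parameter space $\Theta=[0,m]$

MS also prove, under convexity or a monotone likelihood ratio, that the uniform prior on a bounded interval yields a dominating estimator. For positive densities, two applications of Theorem 3.1 give this conclusion whenever the Bayes estimate is unique.

**THEOREM 5.1.** *Let $f>0$, and suppose that $\int_{x-m}^x\rho(z+v)f(z)\,dz$ has a unique minimizer $v=h(x)$ for every $x$. Then $\delta_h$, the Bayes estimator for the uniform prior on $[0,m]$, dominates $\delta_0$ on $[0,m]$.*

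**PROOF.** Let $u<v=h(x)$, and let $D$ be as in Lemma 2.1. Since $\int_{x-m}^xDf<0$, the function $D$ is negative somewhere in $(x-m,x)$, and so $D\le0$ on $(-\infty,x-m]$. Hence

$$\int_b^xDf<0\qquad\text{for }-\infty\le b\le x-m.$$

For $s<x$, take $b=s-m$. The argument of Lemma 2.1 gives $\int_{s-m}^sDf\le0$, so $h(s)\ne u$. As $u<h(x)$ was arbitrary, $h$ is nonincreasing.

Next take $b=-\infty$. Since $G(x,u)$ is finite for $u\ge0$, we see that $h^+=\max(h,0)$ satisfies (3.1). Thus $R(\theta,\delta_{h^+})\le R_0$ for $\theta\ge0$. Reflecting the problem about $m/2$ gives $R(\theta,\delta_{-h^-})\le R_0$ for $\theta\le m$, where $h^-=\max(-h,0)$.

At each $x$, one of $h^+(x)$ and $h^-(x)$ vanishes. Therefore, for $0\le\theta\le m$,

$$R(\theta,\delta_h)=R(\theta,\delta_{h^+})+R(\theta,\delta_{-h^-})-R_0\le R_0.$$

Finally, the unique Bayes estimate lies in $[0,m]$, so it differs from $\delta_0$ with positive probability. Its average risk over $[0,m]$ is therefore less than $R_0$. ∎
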